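\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\curl}{curl}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumptions}[lemma]{Assumptions}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Metastability of Attractive Chains]{Metastability of Attractive Markov Chains: Linear Cheeger Inequalities for the Whole Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

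\begin{abstract}
Cheeger's inequality places the spectral gap of a reversible Markov chain between the conductance and its square. A family of chains is \textit{metastable}, in the sense of Mangoubi, Pillai and Smith, when the conductance gives the correct exponent. We show that a sign condition suffices, with no assumption on the number of modes or on mixing within them. Our results cover attractive reversible spin dynamics, such as Glauber dynamics for the ferromagnetic Ising model on any graph, at any temperature and in any field. Every eigenvalue equals the corresponding multi-way conductance, every capacity equals a minimum cut, and the worst-case exit time from every set is the inverse of the smallest conductance of its subsets, all up to factors polynomial in the system size and the range of the energy. The key estimate says that, from any start, the law at time $t$ is a mixture of restrictions of the target to sets whose mean conductance is of order $1/t$. For smooth, confining, totally positive densities on $\R^d$, we prove a linear Cheeger inequality for random walk Metropolis, and show that Hamiltonian Monte Carlo gains at most a polynomial factor over it, whatever the integration time.
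\end{abstract}

\maketitle

\section{Introduction}

The usual explanation for the slow mixing of a Markov chain is a bottleneck: a set $S$ with small conductance $\Phi(S)$. Bottlenecks are far easier to compare across algorithms than spectral gaps are, but they do not determine the gap. If the worst conductance is $e^{-\beta}$, the gap may lie anywhere between about $e^{-2\beta}$ and $e^{-\beta}$. Mangoubi, Pillai and Smith \cite{MPS} asked for simple conditions under which a family $\{Q_\beta\}$ of chains, with gaps $\rho(Q_\beta)$ and conductances $\Phi(Q_\beta)$, satisfies
\begin{equation}\label{EqMeta}
\lim_{\beta\to\infty}\frac{\log\rho(Q_\beta)}{\log\Phi(Q_\beta)}=1,
\end{equation}
and under which conductances also control worst-case hitting times. Their purpose was to decide whether Hamiltonian Monte Carlo (HMC) beats random walk Metropolis (RWM) on multimodal targets \cite{MPSb}. Their conditions call for a fixed number of modes and a proof of rapid mixing within each. In high dimension the modes may be exponentially many and unknown, and mixing within one of them may be a hard problem in itself.

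In this paper we replace such conditions by \textit{attractiveness}: raising one coordinate makes the others more likely to move up and less likely to move down. The prototypical example is Glauber dynamics for
\begin{equation}\label{EqIsing}
\pi(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i b_ix_i\Big),\qquad x\in\{0,1\}^n,
\end{equation}
with arbitrary $J_{ij}\ge0$ and arbitrary real $b_i$. Our bounds involve a parameter $\Lambda$, which here is $O(n+\sum J_{ij}+\sum|b_i|)$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $I-Q$, where $Q$ is the transition kernel. Let $\Phi_k$ be the least number such that some $k$ disjoint sets all have conductance at most $\Phi_k$. Theorem \ref{ThmSpectrum} states that
\begin{equation}\label{EqIntroMain}
\frac{\Phi_2}{n}\le\lambda_2\le2\Phi_2,\qquad\text{and}\qquad
\frac{\Phi_k}{Cn^3\Lambda^7}\le\lambda_k\le2\Phi_k\quad\text{for all }2\le k\le2^n,
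\end{equation}
with $C$ universal. Thus \eqref{EqMeta}, and its analogue for each higher eigenvalue, holds whenever the conductance in question is superpolynomially small. Theorem \ref{ThmHitting} gives similar estimates for the capacity between \textit{any} two sets and the exit time from \textit{any} set. Theorem \ref{ThmTree} shows that one nested family of modes describes the entire Dirichlet form. On $\R^d$ the corresponding condition is $\partial_i\partial_j\log\pi\ge0$ for $i\neq j$. Under this condition and standard regularity assumptions, Theorem \ref{ThmMCMC} gives a linear Cheeger inequality for RWM and answers the question of \cite{MPSb}: HMC is faster by at most a polynomial factor. All of these results reduce dynamical quantities to conductances. Evaluating the conductances in a particular model remains a separate, static problem.

There are two main existing routes to conclusions like \eqref{EqMeta}. \textit{Metastability and decomposition bounds} (see \textit{e.g.} \cite{BEGK,BdH,BHM,MR,MPS}) can be much more precise than ours, but they take a description of the modes as input. \textit{Refined Cheeger inequalities} apply to every chain. The bound $\Phi_2\le Ck\lambda_2/\sqrt{\lambda_k}$ of \cite{KLLOT} gives \eqref{EqMeta} when one knows that there are few small eigenvalues, which need not be so for \eqref{EqIsing}. The higher-order inequality $\Phi_k\le Ck^2\sqrt{\lambda_k}$ of \cite{LOT} loses both a square root and a power of $k$. Inequality \eqref{EqIntroMain} loses neither.

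The idea of the proof is that \eqref{EqMeta} fails when a chain diffuses along a very long corridor, and that an attractive chain cannot do this. Let $h_t$ be the density of the chain at time $t$ with respect to $\pi$. For a general chain, dissipation of entropy bounds the $L^1$ norm of $\nabla h_t$ by order $t^{-1/2}$ at typical times (see \textit{e.g.} \cite{LMRRW} for this principle). For an attractive chain, we show that $\nabla h_t$ evolves under a \textit{positive and self-adjoint} semigroup on the edges of the state space. By duality, its $L^1$ norm is then controlled by the martingale that predicts the final value of $\sum_ix_i$. That martingale is bounded, and its quadratic variation supplies a second factor $t^{-1/2}$. The resulting $1/t$ bound, Theorem \ref{ThmModes}, is the core of the paper.

Several ingredients have precedents. Increasing eigenfunctions and increasing densities are familiar tools for monotone chains \cite{Nacu,PW,Salez}, and \cite{FGZ} uses a monotone Poincar\'e inequality for the edge count in the random-cluster model. The first bound in \eqref{EqIntroMain} is a short deduction from tools of this kind. The difficulty lies in the other statements, which concern functions and sets with no monotonicity. Our edge semigroup is a discrete version of the one in Helffer and Sj\"ostrand \cite{HS}. We apply it to bound the length of electrical flows, which was bounded in terms of mixing time or expansion in \cite{LN,KM}. Our bound remains polynomial when mixing is exponentially slow. For higher eigenvalues we use R\"acke's decomposition \cite{Racke}, whose relevance to Cheeger inequalities was observed by Koutis and Le \cite{KL}.

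\subsection{Guide to Paper}

Section \ref{SecPrelim} fixes notation. Section \ref{SecGeneric} contains the main results, for attractive chains on finite lattices. Section \ref{SecAppl} treats samplers on $\R^d$, with one technical bound left to Appendix \ref{SecAppendix}.

\section{Preliminaries}\label{SecPrelim}

\subsection{Basic Notation}

The letter $C$ denotes a universal constant that may change from line to line. We write $\pi(f)=\int f\,d\pi$, $\pi|_S=\pi(\,\cdot\mid S)$, and $\med f$ for a median of $f$ under $\pi$. The standard basis of $\R^d$ is $\ve_1,\dots,\ve_d$, the Euclidean norm is $|\cdot|$, and
\[
M(x)=x_1+\dots+x_d .
\]

\subsection{Conductance and the Spectrum}

For a kernel $K$ that is reversible with respect to $\pi$, let $(Y_0,Y_1)$ be one step of the stationary chain and put
\[
\cE_K(f)=\tfrac12\E[(f(Y_1)-f(Y_0))^2],\qquad
|\partial S|_K=\mathbb{P}[Y_0\in S,\,Y_1\notin S],\qquad
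\Phi(K,S)=\frac{|\partial S|_K}{\pi(S)}.
\]
The conductance is $\Phi(K)=\inf\{\Phi(K,S):0<\pi(S)\le\frac12\}$ and the spectral gap is $\rho(K)=\inf_f\cE_K(f)/\Var_\pi(f)$. For lazy kernels this agrees with the absolute gap used in \cite{MPS}. Cheeger's inequality \cite{LS} reads
\begin{equation}\label{IneqCheeger}
\tfrac12\Phi(K)^2\le\rho(K)\le2\Phi(K).
\end{equation}
We often use the coarea formula and its immediate consequence:
\begin{equation}\label{EqCoarea}
\tfrac12\E|f(Y_1)-f(Y_0)|=\int_\R|\partial\{f>r\}|_K\,dr\ge\Phi(K)\,\pi(|f-\med f|)\ge\tfrac12\Phi(K)\,\pi(|f-\pi(f)|).
\end{equation}

Now let $Q$ be an irreducible reversible kernel on a set $\Omega$ of finite size $N\ge2$. We drop $Q$ from the notation above. Let $\Delta=I-Q$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and let $\Delta^{-1}$ be its inverse on functions of mean zero. The semigroup $P_t=e^{-t\Delta}$ describes the chain run in continuous time. Define
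\[
\Phi_k=\min\Big\{\max_{1\le i\le k}\Phi(S_i)\;:\;S_1,\dots,S_k\text{ nonempty and disjoint}\Big\},
\]
so that $\Phi_2=\Phi(Q)$. Since $\cE(\sum_i s_i\one_{S_i})\le2\sum_is_i^2|\partial S_i|$, the min-max principle gives $\lambda_k\le2\Phi_k$.

\subsection{Capacities, Hitting Times and Hierarchies}

\begin{defn}[Capacity and Cut]
For disjoint nonempty $A,B\subset\Omega$,
\[
\capa(A,B)=\min\{\cE(f):f|_A=1,\ f|_B=0\},\qquad
\cut(A,B)=\min\{|\partial S|:A\subset S\subset B^c\}.
\]
\end{defn}

\begin{defn}[Exit Time]
For $\emptyset\ne S\subsetneq\Omega$, let $\tau_{x,S^c}$ be the number of steps that the chain started at $x$ takes to reach $S^c$, and let $\varphi(S)=\min_{\emptyset\neq A\subset S}\Phi(A)$.
\end{defn}

\begin{defn}[Hierarchy]
A \textit{hierarchy} is a rooted tree $\cT$ whose nodes are distinct nonempty subsets of $\Omega$, such that the root is $\Omega$, the leaves are the singletons, and the children of each internal node partition it. The tree edge from $S$ to its parent $S^\uparrow$ has weight $|\partial S|$. For $F:\cT\to\R$ and $f:\Omega\to\R$, set
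\[
\mathcal{D}(F)=\sum_{S\in\cT\setminus\{\Omega\}}|\partial S|\,(F(S)-F(S^\uparrow))^2,\qquad
\cE_\cT(f)=\min\{\mathcal{D}(F):F(\{x\})=f(x)\text{ for all }x\}.
\]
\end{defn}

We quote one theorem, which holds for every connected weighted graph. We apply it with the edge weights $\pi(x)Q(x,y)$.

\begin{lemma}[R\"acke \cite{Racke}]\label{LemRacke}
There is a hierarchy of depth at most $C\log N$ such that, for every $W\subset\Omega$, the leaves in $W$ can be separated from the other leaves by deleting tree edges of total weight at most $C(\log N)^3|\partial W|$.
\end{lemma}

The statement in \cite{Racke} is stronger: any multicommodity flow between leaves that is feasible in the tree can be routed in the graph with congestion $C(\log N)^3$. Applying it to a maximum flow from $W$ to $W^c$ in the tree gives the form above.

\section{Generic Metastability Bounds for Attractive Chains}\label{SecGeneric}

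The argument has three stages:
\begin{enumerate}
\item Theorem \ref{ThmModes} finds sets of conductance about $1/t$ in the law of the chain at time $t$.
\item Integrating over $t$ shows that electrical flows are short. This yields the estimates of capacities and hitting times in Theorem \ref{ThmHitting}.
\item Short flows turn comparisons of cuts into comparisons of Dirichlet forms. This yields Theorems \ref{ThmTree} and \ref{ThmSpectrum} on the spectrum.
\end{enumerate}

The following assumptions are in force throughout the section.

\begin{assumptions}\label{AssAttr}
The kernel $Q$ is irreducible and reversible with respect to $\pi$, and:
\begin{enumerate}
\item \textbf{Lattice:} $\Omega\subset\mathbb{Z}^d$ is finite, has at least two points, and is closed under coordinatewise maximum and minimum.
\item \textbf{Local Moves:} For distinct $x,y\in\Omega$, we have $Q(x,y)>0$ if and only if $|x-y|=1$.
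\item \textbf{Attractiveness:} If $i\ne j$ and $x,\,x+\ve_i,\,x+\ve_j\in\Omega$, then
\[
Q(x,x+\ve_i)\le Q(x+\ve_j,x+\ve_i+\ve_j),\qquad
Q(x+\ve_i,x)\ge Q(x+\ve_i+\ve_j,x+\ve_j).
\]
\end{enumerate}
\end{assumptions}

Suppose that $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$ for all $x,y$. Then Part \textbf{(3)} holds for the Metropolis chain $Q(x,y)=\frac1{2d}\min(1,\pi(y)/\pi(x))$ and, for binary spins, for heat-bath dynamics. This covers \eqref{EqIsing}, the hard-core model on any bipartite graph (after flipping the spins on one side), and the random-cluster model with $q\ge1$.

An \textit{edge} is a pair $a=(a^-,a^+)$ of points of $\Omega$ with $a^+=a^-+\ve_i$ for some $i$. Its weight is $c(a)=\pi(a^-)Q(a^-,a^+)$. Our bounds depend only on
\[
n=\max_\Omega M-\min_\Omega M,\qquad\Lambda=\log\frac1{\min_ac(a)} .
\]
Note that $n\geq1$, $\Lambda\ge\log2$, $\min_x\pi(x)\ge e^{-\Lambda}$ and $\log N\le\Lambda$. For functions on edges, write
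\[
\langle\theta,\eta\rangle=\sum_ac(a)\theta(a)\eta(a),\qquad\|\theta\|_1=\sum_ac(a)|\theta(a)| .
\]
The gradient $\nabla f(a)=f(a^+)-f(a^-)$ has adjoint
\[
\nabla^*\theta(x)=\frac1{\pi(x)}\Big(\sum_{a:\,a^+=x}c(a)\theta(a)-\sum_{a:\,a^-=x}c(a)\theta(a)\Big).
\]
We have $\Delta=\nabla^*\nabla$, $\cE(f)=\langle\nabla f,\nabla f\rangle$, $\|\nabla f\|_1\le\pi(|f|)$ and $\nabla M\equiv1$. The left side of \eqref{EqCoarea} equals $\|\nabla f\|_1$.

\subsection{Metastability on Every Time Scale}

The operator $\nabla\nabla^*$ is self-adjoint and governs the evolution of gradients, but its semigroup need not preserve positivity. We are free to add any term that vanishes on gradients, and attractiveness lets us choose one that repairs the signs.

\begin{lemma}[A Positive Semigroup on Edges]\label{LemEdge}
There is an operator $\vec\Delta$ on edge functions, self-adjoint for $\langle\cdot,\cdot\rangle$, such that for all $t\ge0$ the matrix $e^{-t\vec\Delta}$ has nonnegative entries and $\nabla P_t=e^{-t\vec\Delta}\nabla$. Consequently, for every $f:\Omega\to\R$,
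\begin{equation}\label{IneqDual}
\|\nabla P_tf\|_1\le\langle|\nabla f|,\nabla P_tM\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Consider a square $\square$ in $\Omega$, with corners $x$, $y=x+\ve_i$, $y'=x+\ve_j$ and $z=x+\ve_i+\ve_j$. Its edges are $a=(x,y)$, $b=(y,z)$, $a'=(x,y')$ and $b'=(y',z)$. For a corner $p$, let $\omega_p$ be the product of the weights of the two edges of $\square$ at $p$, divided by $\pi(p)$. By reversibility and attractiveness,
\[
\omega_x=c(a)Q(x,y')\le c(a)Q(y,z)=\omega_y,\qquad
\omega_z=c(b)Q(z,y')\le c(b)Q(y,x)=\omega_y .
\]
The same bounds hold with $\omega_{y'}$ on the right. Hence
\begin{equation}\label{IneqSquare}
w_\square:=\max(\omega_x,\omega_z)\le\min(\omega_y,\omega_{y'}).
\end{equation}
Put $\curl_\square\theta=\theta(a)+\theta(b)-\theta(a')-\theta(b')$. Define the self-adjoint operator $\vec\Delta$ by
\[
\langle\vec\Delta\theta,\eta\rangle=\pi(\nabla^*\theta\,\nabla^*\eta)+\sum_\square w_\square\,\curl_\square\theta\,\curl_\square\eta ,
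\]
where each square is counted once. Gradients have zero curl, so $\vec\Delta\nabla=\nabla\Delta$, and therefore $e^{-t\vec\Delta}\nabla=\nabla P_t$.

We claim that $\langle\vec\Delta\theta,\eta\rangle\le0$ when $\theta,\eta$ are the indicators of two distinct edges. Two such edges lie in at most one common square. There are three cases.
\begin{enumerate}
\item They share their lower endpoint $p$, or they share their upper endpoint $p$. By the lattice property they lie in a square of $\Omega$, with $p$ as its bottom or top corner. The entry is $\omega_p-w_\square\le0$.
\item The upper endpoint $p$ of one is the lower endpoint of the other. If they lie in a square, then $p$ is a side corner and the entry is $-\omega_p+w_\square\le0$ by \eqref{IneqSquare}. If not, only the negative first term is present.
\item They share no endpoint. The entry is $-w_\square$ if they are opposite sides of a square, and $0$ otherwise.
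\end{enumerate}
Thus $-\vec\Delta$ has nonnegative off-diagonal entries, so $e^{-t\vec\Delta}$ has nonnegative entries. Finally, since $\nabla M\equiv1$,
\[
\|\nabla P_tf\|_1=\langle|e^{-t\vec\Delta}\nabla f|,\nabla M\rangle
\le\langle e^{-t\vec\Delta}|\nabla f|,\nabla M\rangle
=\langle|\nabla f|,\nabla P_tM\rangle.\qedhere
\]
\end{proof}

\begin{thm}[Modes at Time $t$]\label{ThmModes}
Start the continuous-time chain from an arbitrary distribution. Let $h_t=P_th_0$ be its density at time $t$ with respect to $\pi$, and let $H(t)=\pi(h_t\log h_t)$. For all $0\le s<t$,
\begin{equation}\label{IneqMain}
\|\nabla h_t\|_1\le\frac{n}{t-s}\sqrt{\frac{H(s)-H(t)}8}.
\end{equation}
In particular, there is a random set $S$ such that the law at time $t$ is exactly $\E[\pi|_S]$ and
\[
\E[\Phi(S)]\le\frac{n\sqrt{\Lambda/8}}{t}.
\]
\end{thm}

\begin{proof}
Let $M_0$ be $M$ shifted by a constant so that $|M_0|\le n/2$. For $s<r<t$, put $g_r=P_{t-r}M_0$ and $\bar h_r(a)=\frac12(h_r(a^+)+h_r(a^-))$. By irreducibility, $h_r>0$. Apply \eqref{IneqDual} to $h_t=P_{t-r}h_r$, integrate over $r$, and use the Cauchy--Schwarz inequality:
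\begin{equation}\label{IneqCS}
(t-s)\|\nabla h_t\|_1\le
\Big(\int_s^t\sum_ac(a)\frac{\nabla h_r(a)^2}{\bar h_r(a)}\,dr\Big)^{1/2}
\Big(\int_s^t\sum_ac(a)\bar h_r(a)\nabla g_r(a)^2\,dr\Big)^{1/2}.
\end{equation}

The logarithmic mean of two positive numbers is at most their arithmetic mean, so $(\nabla h_r)^2/\bar h_r\le\nabla h_r\,\nabla\log h_r$ on each edge. As $H'(r)=-\langle\nabla h_r,\nabla\log h_r\rangle$, the first integral in \eqref{IneqCS} is at most $H(s)-H(t)$.

For the second integral, use $\partial_rh_r=-\Delta h_r$ and $\partial_rg_r=\Delta g_r$ to obtain
\begin{align*}
\frac{d}{dr}\pi(h_rg_r^2)&=\pi\big(h_r\,(2g_r\Delta g_r-\Delta(g_r^2))\big)\\
&=\sum_{x,y}\pi(x)h_r(x)Q(x,y)(g_r(y)-g_r(x))^2
=2\sum_ac(a)\bar h_r(a)\nabla g_r(a)^2 .
\end{align*}
Since $0\le\pi(h_rg_r^2)\le n^2/4$, the second integral is at most $n^2/8$. This proves \eqref{IneqMain}.

For the last claim, let $S=\{h_t>u\}$, where $u>0$ is drawn with probability density $\pi(h_t>u)$. Then $\E[\pi|_S]$ has density $\int_0^\infty\one_{\{h_t>u\}}\,du=h_t$. By \eqref{EqCoarea}, $\E[\Phi(S)]=\|\nabla h_t\|_1$. Now take $s=0$ and use $0\le H\le\Lambda$.
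\end{proof}

\begin{remark}
By \eqref{EqCoarea}, the total variation distance to $\pi$ at time $t$ is at most $\|\nabla h_t\|_1/\Phi_2$. It is therefore at most $\frac14$ at time $n\sqrt{2\Lambda}/\Phi_2$, from any start.
\end{remark}

\subsection{Metastability, Capacities and Hitting Times}

Set
\[
\ell=8n\Lambda,\qquad u_x=\Delta^{-1}\Big(\frac{\one_{\{x\}}}{\pi(x)}-1\Big).
\]
The unit electrical flow between $x$ and $y$ is $c\,\nabla(u_x-u_y)$. The next lemma says that its paths have average length at most $\ell$, however slowly the chain mixes.

\begin{lemma}[Electrical Flows Are Short]\label{LemShort}
For every $x$, we have $\|\nabla u_x\|_1\le\ell/2$. Hence $\|\nabla\Delta^{-1}g\|_1\le\frac\ell2\,\pi(|g|)$ whenever $\pi(g)=0$.
\end{lemma}

\begin{proof}
Start the chain at $x$. Then $u_x=\int_0^\infty(h_t-1)\,dt$, so $\|\nabla u_x\|_1\le\int_0^\infty\|\nabla h_t\|_1\,dt$. We split this integral at $1$ and at $t_*=e^{3\Lambda}$. The first piece is at most $1$, because $\|\nabla h_t\|_1\le\pi(h_t)=1$.

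For the last piece, \eqref{IneqCheeger} and $\Phi_2\ge2e^{-\Lambda}$ give $\lambda_2\ge e^{-2\Lambda}$. Also $\|\nabla h_t\|_1\le\pi(|h_t-1|)\le e^{\Lambda/2-\lambda_2t}$. So this piece is at most $\exp(\frac52\Lambda-e^\Lambda)\le1$.

For the middle piece, note that
\[
\int_1^{t_*}\big(H(t/2)-H(t)\big)\frac{dt}t\le\int_{1/2}^1H(t)\frac{dt}t\le\Lambda\log2 .
\]
Inequality \eqref{IneqMain} with $s=t/2$, followed by Cauchy--Schwarz, gives
\[
\int_1^{t_*}\|\nabla h_t\|_1\,dt\le\frac n{\sqrt2}\int_1^{t_*}\sqrt{H(t/2)-H(t)}\,\frac{dt}t
\le\frac n{\sqrt2}\sqrt{3\Lambda}\,\sqrt{\Lambda\log2}\le1.1\,n\Lambda .
\]
The total is at most $2+1.1\,n\Lambda\le4n\Lambda$, as $n\Lambda\ge\log2$. The second claim follows from $\Delta^{-1}g=\sum_x\pi(x)g(x)u_x$.
\end{proof}

For $\emptyset\neq S\subsetneq\Omega$, let $\lambda(S)$ be the minimum of $\cE(f)/\pi(f^2)$ over nonzero $f$ that vanish off $S$. None of the sets in the next theorem needs to be monotone.

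\begin{thm}[Hitting Times and Cuts]\label{ThmHitting}
For all disjoint nonempty $A,B\subset\Omega$ and all $\emptyset\ne S\subsetneq\Omega$,
\begin{gather}
\frac{\cut(A,B)}{8n\Lambda}\le\capa(A,B)\le\cut(A,B),\label{IneqCap}\\
\frac{\varphi(S)}{96\,n\Lambda}\le\lambda(S)\le\varphi(S),\label{IneqDir}\\
\frac1{\varphi(S)}\le\max_{x\in S}\E[\tau_{x,S^c}]\le\frac{192\,n\Lambda^2}{\varphi(S)}.\label{IneqExit}
\end{gather}
\end{thm}

\begin{proof}
The upper bounds in \eqref{IneqCap} and \eqref{IneqDir} follow by testing with indicators.

\textbf{Part 1: Capacities.} Let $v=\cut(A,B)$. By the max-flow min-cut theorem, there is a flow $c\,\theta$ of value $v$, carried by paths from $B$ to $A$, with $|\theta|\le1$. Its divergence $g=\nabla^*\theta$ is nonnegative on $A$, nonpositive on $B$ and zero elsewhere, with $\pi(g\one_A)=v$ and $\pi(|g|)=2v$. Put $u=\Delta^{-1}g$. By Lemma \ref{LemShort},
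\[
\cE(u)=\pi(ug)=\langle\nabla u,\theta\rangle\le\|\nabla u\|_1\le\ell v .
\]
If $f|_A=1$ and $f|_B=0$, then $v=\pi(fg)=\langle\nabla f,\nabla u\rangle\le\sqrt{\cE(f)\,\ell v}$. So $\cE(f)\ge v/\ell$.

\textbf{Part 2: Dirichlet eigenvalues.} We use Maz'ya's truncation argument \cite{Mazya}. Let $f$ vanish off $S$. Replacing $f$ by $|f|$, we may assume $f\ge0$. For $j\in\mathbb{Z}$, set $f_j=\min((f-2^{j-1})_+,2^{j-1})$. On each edge the numbers $\nabla f_j$ have a common sign and sum to $\nabla f$, so $\cE(f)\ge\sum_j\cE(f_j)$. The function $f_j$ equals $2^{j-1}$ on $\{f\ge2^j\}$ and $0$ off $S$. Every set $W$ with $\{f\ge2^j\}\subset W\subset S$ has $|\partial W|\ge\varphi(S)\pi(f\ge2^j)$. By Part 1,
\[
\cE(f)\ge\frac{\varphi(S)}\ell\sum_j4^{j-1}\pi(f\ge2^j)\ge\frac{\varphi(S)}{12\,\ell}\,\pi(f^2).
\]

\textbf{Part 3: Exit times.} Let $\Delta_S$ be the submatrix of $\Delta$ indexed by $S$. The nonnegative matrix $\Delta_S^{-1}$ has row sums $\E[\tau_{x,S^c}]$ and spectral radius $1/\lambda(S)$. The largest row sum is therefore at least $1/\lambda(S)$. On the other hand,
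\[
\E[\tau_{x,S^c}]=\int_0^\infty(e^{-t\Delta_S}\one)(x)\,dt\le\int_0^\infty\min(1,e^{\Lambda/2-\lambda(S)t})\,dt=\frac{1+\Lambda/2}{\lambda(S)}\le\frac{2\Lambda}{\lambda(S)} .
\]
Now apply \eqref{IneqDir}.
\end{proof}

\subsection{Metastability and the Whole Spectrum}

To bound the Dirichlet form of any other chain by that of $Q$, it is enough to compare their bottlenecks.

\begin{lemma}[Comparison by Cuts]\label{LemCompare}
Let $w(x,y)=w(y,x)\ge0$ be arbitrary weights on pairs of states. Suppose that $\sum_{x\in S,\,y\notin S}w(x,y)\le\kappa|\partial S|$ for all $S\subset\Omega$. Then for all $f$,
\[
\sum_{\{x,y\}}w(x,y)(f(x)-f(y))^2\le\kappa\,\ell^2\,\cE(f).
\]
\end{lemma}

\begin{proof}
Put $\psi_a(x)=\nabla u_x(a)$. From $f(x)-\pi(f)=\langle\nabla u_x,\nabla f\rangle$ we get
\[
f(x)-f(y)=\sum_ac(a)\,(\psi_a(x)-\psi_a(y))\,\nabla f(a).
\]
Lemma \ref{LemShort} gives $\sum_ac(a)|\psi_a(x)-\psi_a(y)|\le\ell$. By Cauchy--Schwarz,
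\begin{equation}\label{IneqPair}
(f(x)-f(y))^2\le\ell\sum_ac(a)\,|\psi_a(x)-\psi_a(y)|\,\nabla f(a)^2 .
\end{equation}
Since $\Delta^{-1}$ is self-adjoint, $u_x(z)=u_z(x)$, and so $\psi_a=u_{a^+}-u_{a^-}$. The coarea formula, the hypothesis and Lemma \ref{LemShort} now give
\[
\sum_{\{x,y\}}w(x,y)|\psi_a(x)-\psi_a(y)|\le\kappa\|\nabla\psi_a\|_1\le\kappa\ell .
\]
Multiply \eqref{IneqPair} by $w(x,y)$ and sum.
\end{proof}

\begin{remark}
Suppose that a $\pi$-reversible kernel $K$ moves along a nearest-neighbour path of $T$ steps, and that at stationarity each step crosses each edge $a$ with probability at most $2c(a)$. Paths of a lifting of $Q$ \cite{CLP} have this property. Then $|\partial S|_K\le T|\partial S|$, so $\cE_K\le\ell^2T\,\cE$. For a general chain one has only $\cE_K\le T^2\cE$. Thus momentum improves the Dirichlet form per step by at most $\ell^2$, for every test function and every $T$.
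\end{remark}

\begin{thm}[One Hierarchy of Modes]\label{ThmTree}
There is a hierarchy $\cT$ of depth at most $C\Lambda$ such that, for all $f:\Omega\to\R$,
\[
\frac{\cE(f)}{C\Lambda}\le\cE_\cT(f)\le Cn^2\Lambda^5\,\cE(f).
\]
\end{thm}

\begin{proof}
Take $\cT$ from Lemma \ref{LemRacke}, and let $D\le C\Lambda$ be its depth. Let $F$ extend $f$ to $\cT$. For an edge $a$, the number $\nabla f(a)$ is a signed sum of the increments $F(S)-F(S^\uparrow)$ over the nodes $S$ that contain exactly one endpoint of $a$. There are at most $2D$ such nodes. Applying Cauchy--Schwarz and summing against $c(a)$ gives $\cE(f)\le2D\,\mathcal{D}(F)$. This is the lower bound.

For the upper bound, minimize $\mathcal{D}$ over the internal nodes one at a time. Each minimization replaces a star with weights $w_i$ by a complete graph with weights $w_iw_j/\sum_lw_l$. Hence $\cE_\cT(f)=\sum_{\{x,y\}}w(x,y)(f(x)-f(y))^2$ for some $w\ge0$. Using $\{0,1\}$-valued extensions and Lemma \ref{LemRacke},
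\[
\sum_{x\in W,\,y\notin W}w(x,y)=\cE_\cT(\one_W)\le C\Lambda^3|\partial W|\qquad\text{for all }W\subset\Omega .
\]
Lemma \ref{LemCompare} completes the proof.
\end{proof}

\begin{thm}[Eigenvalues and Conductances]\label{ThmSpectrum}
We have $\Phi_2/n\le\lambda_2\le2\Phi_2$. For every $2\le k\le N$,
\[
\frac{\Phi_k}{Cn^3\Lambda^7}\le\lambda_k\le2\Phi_k .
\]
\end{thm}

\begin{proof}
The upper bounds were noted in Section \ref{SecPrelim}.

\textbf{Part 1: The gap.} Call $g$ \textit{increasing} if $\nabla g\ge0$. Every function becomes increasing when a large multiple of $M$ is added, so the increasing functions span $\R^\Omega$. Some increasing $g$ therefore has a nonzero projection $f$ on the $\lambda_2$-eigenspace. By Lemma \ref{LemEdge}, $f=\lim_{t\to\infty}e^{\lambda_2t}(P_tg-\pi(g))$ is increasing. By \eqref{EqCoarea},
\[
\Phi_2\,\pi(|f-\med f|)\le\|\nabla f\|_1=\langle\nabla f,\nabla M\rangle=\lambda_2\Cov_\pi(f,M)\le\lambda_2\,n\,\pi(|f-\med f|).
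\]

\textbf{Part 2: Higher eigenvalues.} Take $\cT$ from Theorem \ref{ThmTree}, and put $\gamma=Cn^2\Lambda^5\lambda_k$ with the constant of that theorem. For $F:\cT\to\R$, let
\[
q(F)=\mathcal{D}(F)-\gamma\sum_x\pi(x)F(\{x\})^2 .
\]
The minimizing extension in the definition of $\cE_\cT$ is linear in $f$. Extending the span of the first $k$ eigenfunctions, we obtain a $k$-dimensional space on which $q\le0$.

Call a set of nodes \textit{slow} if it supports some $F\neq0$ with $q(F)\le0$. Start with $\cR=\cT$. For a node $v\in\cR$, let $\cR_v$ consist of $v$ and its descendants in $\cR$. While $\cR$ is slow, choose a deepest $v\in\cR$ for which $\cR_v$ is slow, and delete $\cR_v$ from $\cR$. Such a $v$ exists because $\cR$ always contains the ancestors of its members, and so contains the root. Let $v_1,\dots,v_r$ be the chosen nodes.

The remaining nodes of $\cT$ fall into the following pieces: the final set $\cR$, and the sets $\cR_u$, where $u$ is a child of some $v_i$ that was still present when $v_i$ was chosen, and $\cR_u$ is taken at that moment. No piece is slow, and no tree edge joins two different pieces. So $q$ is positive definite on the space $\{F:F(v_1)=\dots=F(v_r)=0\}$, which has codimension $r$. It follows that $r\ge k$.

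The deleted sets thus give nonzero functions $F_1,\dots,F_k$ with disjoint supports and $q(F_i)\le0$. Let $f_i$ be the restriction of $F_i$ to the leaves. It is nonzero: otherwise $\mathcal{D}(F_i)=0$, so $F_i$ would be constant and hence zero. By Theorem \ref{ThmTree},
\[
\cE(f_i)\le C\Lambda\,\mathcal{D}(F_i)\le C\Lambda\gamma\,\pi(f_i^2).
\]
The supports of the $f_i$ are disjoint, and are proper subsets of $\Omega$ since $k\ge2$. By \eqref{IneqDir}, each contains a set of conductance at most $Cn\Lambda^2\gamma=Cn^3\Lambda^7\lambda_k$.
\end{proof}

\begin{remark}[The factor $n$ is needed]
Take the Metropolis chain on $\{0,\dots,n\}$ with $\pi(0)=\pi(n)$ and $\pi(i)=\epsilon$ for $0<i<n$. As $\epsilon\to0$ we have $\Phi_2\sim\epsilon$, while the test function $M$ gives $\lambda_2\le(2+o(1))\epsilon/n$. So the bound on the gap is sharp within a factor of $2$. We do not claim that the other polynomial factors are sharp.
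\end{remark}

\begin{remark}[Attractiveness is needed]
Let $\Gamma$ be an induced path in $\{0,1\}^d$ with exponentially many vertices \cite{AK}. Run the Metropolis chain for $\pi(x)\propto8^{-d\,\mathrm{dist}(x,\Gamma)}$. Parts \textbf{(1)} and \textbf{(2)} of Assumptions \ref{AssAttr} hold, with $n=d$ and $\Lambda=O(d^2)$. Since $\pi(\Gamma^c)\le|\Gamma|^{-2}$, testing with the position along $\Gamma$ gives $\lambda_2\le C|\Gamma|^{-2}$. Now extend $\Gamma$ to a spanning tree, rooted at an end of $\Gamma$, by joining every other vertex to a neighbour closer to $\Gamma$. The mass below any tree edge $a$ is at most $4d|\Gamma|\,c(a)$, so $\Phi_2\ge1/(4d|\Gamma|)$. The limit in \eqref{EqMeta} is then $2$.
\end{remark}

\section{Application to Totally Positive Densities}\label{SecAppl}

Let $\pi\propto e^{-U}$ be a probability density on $\R^d$, with $U$ smooth. From now on $\nabla$ is the usual gradient.

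\begin{assumptions}\label{AssCont}
There are constants $L,m>0$ and $b\geq0$ such that, for all $x$:
\begin{enumerate}
\item \textbf{Total Positivity:} $\partial_i\partial_jU(x)\le0$ whenever $i\ne j$.
\item \textbf{Smoothness:} $\|\nabla^2U(x)\|_{\mathrm{op}}\le L$.
\item \textbf{Confinement:} $x\cdot\nabla U(x)\ge m|x|^2-b$.
\end{enumerate}
We write $R=\sqrt{(b+d)/m}$.
\end{assumptions}

Part \textbf{(1)} is the $\mathrm{MTP}_2$ condition of \cite{KR}. It holds for $\frac12\mathcal{N}(-\mu,s^2\mathrm{Id})+\frac12\mathcal{N}(\mu,s^2\mathrm{Id})$ when all $\mu_i\ge0$, which includes the mixtures studied in \cite{MPS,MPSb}. It also holds for
\[
U(x)=\sum_iV_i(x_i)+\sum_{i<j}W_{ij}(x_i-x_j)
\]
with convex $W_{ij}$ and \textit{arbitrary} $V_i$. Posteriors have this form when a convex smoothing prior or a Gaussian hierarchical prior with fixed variance is combined with sitewise likelihoods. With mixture or heavy-tailed likelihoods, they can have exponentially many modes.

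\begin{defn}[The Two Algorithms]
Let $Z\sim\mathcal{N}(0,\mathrm{Id})$. From $x$, the RWM kernel $K_\sigma$ moves to $y=x+\sigma Z$ with probability $\min(1,\pi(y)/\pi(x))$, and otherwise stays at $x$. The ideal HMC kernel $\mathsf{H}_T$ moves to $q(T)$, where $\ddot q=-\nabla U(q)$, $q(0)=x$ and $\dot q(0)=Z$. Both kernels are reversible with respect to $\pi$.
\end{defn}

We compare both with the Langevin diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$. In this section $P_t$ is its semigroup and $\lambda=\inf_f\pi(|\nabla f|^2)/\Var_\pi(f)$ is its spectral gap. We state our two results and then prove them. The first is the continuous form of Theorem \ref{ThmModes}.

\begin{thm}\label{ThmLangevin}
Let Assumptions \ref{AssCont} hold. Let $X_0$ have density $h_0$ with respect to $\pi$, where $h_0\in C^1$ and $h_0$, $1/h_0$, $\nabla h_0$ are bounded, and suppose that $\E|X_0|^2\le R^2$. Then for all $t>0$,
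\[
\pi(|\nabla P_th_0|)\le\frac Rt\sqrt{\frac{d\,\pi(h_0\log h_0)}2}.
\]
\end{thm}

\begin{thm}\label{ThmMCMC}
Let Assumptions \ref{AssCont} hold and let $0<\sigma^2\le1/(Ld)$. Then either $\rho(K_\sigma)\ge\sigma^2m/C$, or both of the following hold:
\begin{gather}
\frac{\sigma}{CR\sqrt d}\,\Phi(K_\sigma)\le\rho(K_\sigma)\le2\,\Phi(K_\sigma),\label{IneqRWM}\\
\sup_{T>0}\frac{\rho(\mathsf{H}_T)}T\le\frac{CR\sqrt d}{\sigma^2}\,\rho(K_\sigma).\label{IneqHMC}
\end{gather}
\end{thm}

\begin{remark}
Suppose that $d$, $L$, $b$, $1/m$ and $1/\sigma$ are bounded by polynomials in $\beta$, and that $\rho(K_\sigma)$ is superpolynomially small. Then \eqref{IneqRWM} gives \eqref{EqMeta}. Inequality \eqref{IneqHMC} says that HMC, charged for its integration time as in \cite{MPSb}, cannot improve the exponent. The general bounds for lifted dynamics \cite{CLP,EL} leave room for a square-root speedup, which would halve the exponent.
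\end{remark}

\begin{proof}[Proof of Theorem \ref{ThmLangevin}]
The Jacobian $J_t=\partial X_t/\partial X_0$ solves $\dot J_t=-\nabla^2U(X_t)J_t$ with $J_0=\mathrm{Id}$. By Parts \textbf{(1)} and \textbf{(2)}, its entries are nonnegative and its norm is at most $e^{Lt}$. For $f\in C^1$ with bounded gradient,
\begin{equation}\label{EqJacobian}
\nabla P_tf(x)=\E_x[J_t^\top\nabla f(X_t)].
\end{equation}
The matrix $J_t$ is a time-ordered exponential of symmetric matrices, so reversing the path replaces it by $J_t^\top$. Let $v=(|\partial_1f|,\dots,|\partial_df|)$ and $\one=(1,\dots,1)=\nabla M$. By reversibility of the stationary diffusion,
\begin{equation}\label{IneqDualCont}
\pi(|\nabla P_tf|)\le\E_\pi[\one^\top J_t^\top v(X_t)]=\E_\pi[\one^\top J_t\,v(X_0)]=\pi(v\cdot\nabla P_tM)\le\pi(|\nabla f|\,|\nabla P_tM|).
\end{equation}
Also, It\^o's formula and Part \textbf{(3)} give
\begin{equation}\label{IneqMoment}
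\E_x|X_t|^2\le e^{-2mt}|x|^2+(1-e^{-2mt})R^2 .
\end{equation}

Write $h_r=P_rh_0$. As in \eqref{IneqCS}, Inequality \eqref{IneqDualCont} yields
\[
t\,\pi(|\nabla h_t|)\le\Big(\int_0^t\pi\Big(\frac{|\nabla h_r|^2}{h_r}\Big)dr\Big)^{1/2}\Big(\int_0^t\E|\nabla P_{t-r}M(X_r)|^2\,dr\Big)^{1/2}.
\]
The first integral is the entropy lost by time $t$, so it is at most $\pi(h_0\log h_0)$. By the It\^o isometry for the martingale $r\mapsto P_{t-r}M(X_r)$, the second is at most $\frac12\E[M(X_t)^2]$. By \eqref{IneqMoment}, this is at most $dR^2/2$.
\end{proof}

For Theorem \ref{ThmMCMC} we need two lemmas.

\begin{lemma}\label{LemEigen}
If $\lambda\le m$, there is a smooth $f\neq0$ in $L^2(\pi)$ with $\pi(f)=0$ and
\[
\pi(|\nabla f|)\le\sqrt{2d}\,R\,\lambda\,\pi(|f|).
\]
\end{lemma}

\begin{proof}
By Parts \textbf{(2)} and \textbf{(3)}, $\pi$ has all moments and $\frac14|\nabla U|^2-\frac12\sum_i\partial_i^2U\to\infty$ at infinity. The generator therefore has discrete spectrum. By \eqref{EqJacobian}, $P_t$ preserves the class of increasing $C^1$ functions with bounded gradient. The span of this class contains $C_c^\infty$, so it is dense in $L^2(\pi)$. As in Part 1 of the proof of Theorem \ref{ThmSpectrum}, there is an increasing eigenfunction $f$ with eigenvalue $\lambda$. It is smooth by elliptic regularity, and
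\[
\pi(|\nabla f|)\le\pi(\nabla f\cdot\nabla M)=\lambda\,\pi(fM)\le\lambda\sqrt{d\,A\,\pi(|f|)},\qquad A:=\int|f(x)|\,|x|^2\,\pi(dx)<\infty .
\]
To bound $A$, note that $|f|=e^{\lambda t}|P_tf|\le e^{\lambda t}P_t|f|$. By self-adjointness and \eqref{IneqMoment},
\[
A\le e^{\lambda t}\big(e^{-2mt}A+(1-e^{-2mt})R^2\pi(|f|)\big).
\]
Differentiating at $t=0$ gives $(2m-\lambda)A\le2mR^2\pi(|f|)$. Hence $A\le2R^2\pi(|f|)$.
\end{proof}

\begin{lemma}\label{LemTransfer}
If $\sigma^2\le1/(Ld)$, then $\rho(K_\sigma)\ge\sigma^2\lambda/C$.
\end{lemma}

Transfer bounds of this kind are due to Andrieu and Power \cite{AP}, and do not use total positivity. For completeness, Appendix \ref{SecAppendix} proves this version by their smoothing method.

\begin{proof}[Proof of Theorem \ref{ThmMCMC}]
If $\lambda>m$, Lemma \ref{LemTransfer} gives the first alternative. Otherwise, take $f$ from Lemma \ref{LemEigen}.

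For RWM, Part \textbf{(2)} of Assumptions \ref{AssCont} implies, for $0\le s\le1$,
\[
\min(\pi(x),\pi(x+\sigma z))\le e^{L\sigma^2|z|^2/8}\,\pi(x+s\sigma z).
\]
Write $f(x+\sigma z)-f(x)$ as an integral along the segment, and change variables from $x$ to $x+s\sigma z$. For a stationary step $(Y_0,Y_1)$ of $K_\sigma$, this gives
\[
\E|f(Y_1)-f(Y_0)|\le\sigma\,\E\big[|Z_1|e^{|Z|^2/(8d)}\big]\,\pi(|\nabla f|)\le2\sigma\,\pi(|\nabla f|).
\]
The last step uses Cauchy--Schwarz and $\E e^{|Z|^2/(4d)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$. By \eqref{EqCoarea} and Lemma \ref{LemEigen}, $\Phi(K_\sigma)\le2\sigma\sqrt{2d}\,R\lambda$. Lemma \ref{LemTransfer} and \eqref{IneqCheeger} now give \eqref{IneqRWM}.

For HMC started at stationarity, $(q(s),\dot q(s))$ has law $\pi\otimes\mathcal{N}(0,\mathrm{Id})$ for every $s$. Therefore
\[
\E|f(q(T))-f(q(0))|\le\int_0^T\E|\dot q(s)\cdot\nabla f(q(s))|\,ds\le T\,\pi(|\nabla f|),
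\]
which is a functional form of the flux bound in \cite{MPSb}. By \eqref{IneqCheeger}, \eqref{EqCoarea} and Lemma \ref{LemEigen},
\[
\rho(\mathsf{H}_T)\le2\Phi(\mathsf{H}_T)\le2T\sqrt{2d}\,R\lambda .
\]
Lemma \ref{LemTransfer} gives \eqref{IneqHMC}.
\end{proof}

\appendix

\section{A Technical Bound from the Proof of Theorem \ref{ThmMCMC}}\label{SecAppendix}

\begin{proof}[Proof of Lemma \ref{LemTransfer}]
Let $\phi_\sigma$ be the density of $\mathcal{N}(0,\sigma^2\mathrm{Id})$, and let
\[
k(x,y)=\phi_\sigma(y-x)\min(1,\pi(y)/\pi(x))
\]
be the density of accepted moves. Put $z=(y-x)/\sigma$ and $\chi(r)=\min(1,r_+)$. Define
\[
(v(x),v_0(x))=\frac{(\sigma\nabla U(x),1)}{\sqrt{1+\sigma^2|\nabla U(x)|^2}},
\]
a unit vector in $\R^{d+1}$ that is $\sigma L$-Lipschitz in $x$. Our smoothing weight is
\[
s(x,y)=\phi_\sigma(y-x)\,\chi\big(v_0(x)-v(x)\cdot z\big)\,\chi\big(3\sqrt d+1-|z|\big).
\]
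It has three properties.
\begin{enumerate}
\item Where $s>0$, we have $\sigma\nabla U(x)\cdot z\le1$ and $|z|\le4\sqrt d$. There $U(y)-U(x)\le1+8L\sigma^2d\le9$, so $s(x,y)\le\phi_\sigma(y-x)\le e^9k(x,y)$.
\item Both cutoffs equal $1$ when $v\cdot z\le-|v|$ and $|z|\le3\sqrt d$, because $v_0+|v|\ge1$. Hence $\int s(x,y)\,dy\ge\mathbb{P}[Z_1\le-1]-\frac19\ge\frac1{25}$.
\item Let $\partial_\xi$ be the derivative in $x$ along a unit vector $\xi$. Where $s>0$, we have $\sigma L(1+|z|)\le5/\sigma$. So, almost everywhere, $|\partial_\xi s(x,y)|\le e^9\sigma^{-1}(|\xi\cdot z|+7)\,k(x,y)$.
\end{enumerate}

For bounded measurable $f$, define
\[
\tilde f(x)=\frac{\int s(x,y)f(y)\,dy}{\int s(x,y)\,dy},\qquad G(x)^2=\int k(x,y)(f(y)-f(x))^2\,dy,
\]
so that $\pi(G^2)=2\cE_{K_\sigma}(f)$. By (1), (2) and Cauchy--Schwarz, $|\tilde f-f|\le CG$. The function $\tilde f$ is Lipschitz, with
\[
\partial_\xi\tilde f(x)=\frac{\int\partial_\xi s(x,y)\,(f(y)-\tilde f(x))\,dy}{\int s(x,y)\,dy}.
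\]
By (2), (3), Cauchy--Schwarz and $k(x,y)\le\phi_\sigma(y-x)$, we get $|\nabla\tilde f|\le CG/\sigma$ almost everywhere. Therefore
\[
\Var_\pi(f)\le2\pi((f-\tilde f)^2)+\frac2\lambda\,\pi(|\nabla\tilde f|^2)\le C\Big(1+\frac1{\sigma^2\lambda}\Big)\cE_{K_\sigma}(f).
\]
This extends to $L^2(\pi)$ by density.

It remains to check that $\sigma^2\lambda\le1$. Integration by parts gives $\Cov_\pi(x_1,\partial_1U)=1$ and $\pi((\partial_1U)^2)=\pi(\partial_1^2U)\le L$. Hence $\lambda\le1/\Var_\pi(x_1)\le L\le\sigma^{-2}$.
\end{proof}

\end{document}
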